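# Exact Abstract MDPs via Difference-of-Q Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-centered abstraction keeps only the state information needed to compare actions. It need not predict rewards, values or its own evolution, and planning in the aggregated process can fail. We prove that it nevertheless always has an exact model. If an abstraction of a horizon-$T$ Markov decision process (MDP) preserves the difference-of-$Q$ functions of abstract policies, then some MDP on the abstract states reproduces all of these functions, up to a fixed state-dependent factor in $[1,T]$. States may be continuous, and the hypothesis is needed for only one reward and only for threshold policies. The model comes from a unique normal form, the *core*, which is then exact for every reward on the decision-relevant states. The core identifies the decision-relevant coordinates without additivity or faithfulness assumptions, and gives the smallest decision-equivalent model of a finite MDP in polynomially many operations. We also construct abstract MDPs for approximate abstractions and from randomized logs, with errors polynomial in $T$ and uniform over policies.

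*Subject classifications:* Dynamic programming: Markov, infinite state; Decision analysis: sequential; Statistics: estimation.

## 1. Introduction

Sequential decision problems are often described by states far richer than the decisions require. Cao and Zhou (2024) propose keeping only what determines the *difference* of $Q$-functions across actions. Their decision-centered abstractions can discard variables that actions control and that drive rewards, which classical abstractions must keep.

The apparent price is the loss of a model. Cao and Zhou show that planning after aggregation can choose the wrong action. They therefore estimate the differences separately for each continuation policy, using regressions on the full state. Their description of the retained coordinates assumes additive rewards, and is exact only under a faithfulness condition. This leaves a basic question: is the information needed for decisions a decision process in its own right?

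We show that it is. The right model is not an average of the original transitions. It records only those future visits for which the current action is responsible. Visits that will occur whatever the action contribute the same amount to every $Q$-value, and can be removed. The main work is to prove that what remains depends on the abstract state alone.

We make three contributions. First, every decision-centered abstraction has an exact abstract MDP (Theorem 1 and Corollary 1). Second, the underlying normal form is unique and minimal, so it describes exactly what the difference-of-$Q$ functions encode (Theorem 2 and Corollary 2). Third, abstract MDPs still exist when the abstraction is approximate, including in continuous state spaces (Theorem 3).

Section 3 develops the exact theory, Section 4 treats approximation and estimation, and Section 5 treats policy optimization. All proofs are in the Supplementary Materials.

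## 2. Related work

Abstract MDPs are classical when the abstraction preserves transitions and rewards (Givan et al. 2003) or $Q$-values (Li et al. 2006, Abel et al. 2016, Hutter 2016). They are obtained by averaging over merged states. Majeed (2021) considers abstractions that preserve the optimal advantage. Value-equivalent models (Grimm et al. 2020) preserve Bellman updates. Dietterich et al. (2018) and Maystre et al. (2023) give additive structures under which terms cancel across actions. Theorem 1 is a converse: cancellation always comes from an additive decomposition.

Richens et al. (2025) and Batra (2026) study what behavior across many goals or rewards reveals about transitions. We fix one reward and vary the continuation policy. Potential shaping (Ng et al. 1999) yields a normal form for rewards (Mustafin et al. 2025), which the core extends to transitions.

The closest algebraic precedents concern a given finite system of flow equations. Porteus (1975) transforms MDPs into equivalent ones, for example by subtracting column minima. Dantzig and Veinott (1978) uncover hidden Leontief systems by solving a sequence of linear programs, and Morris (2012) computes a related canonical form. Our removal of common visits is in this spirit. Here, however, no flow equations on the abstract states are given, and those states may form a continuum.

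We borrow two further ideas. The rescaling of branching models into MDPs is due to Hoffman and Veinott (Veinott 1969; see Feinberg and Huang 2017). Perturbing a policy at one stage, and skipping states where actions barely matter, come from the analysis of linear $Q^\pi$-realizability by Weisz et al. (2023). Their setting represents value levels, which ours does not.

## 3. Decision-Centered Models

### 3.1. Problem Setup

The *ground MDP* has disjoint standard Borel state spaces $\mathcal S_1,\dots,\mathcal S_T$, a finite ordered action set $\mathcal A$, rewards in $[0,1]$ with mean $r(s,a)$, and transition kernel $P(s,a)$. Discounting can be absorbed into the rewards. We write $Q^*,V^*$ for the optimal values and $\langle\mu,f\rangle=\int f\,d\mu$. The difference-of-$Q$ function, or *contrast*, is
$$\tau^\pi(s;a,a')=Q^\pi(s,a)-Q^\pi(s,a').$$

An *abstraction* is a measurable map $\phi$ from each $\mathcal S_t$ onto a standard Borel space $\mathcal Z_t$, with a measurable choice of representatives $s_z\in\phi^{-1}(z)$. Finite partitions and coordinate projections of product spaces qualify. Let $\mathcal Z$ be the disjoint union of the $\mathcal Z_t$. We write $z=\phi(s)$ and $Z_t=\phi(S_t)$. A Markov policy, possibly randomized, is *abstract* if it depends on $s$ only through $z$.

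**Definition 1.** A countable product class $\Pi_1\times\dots\times\Pi_T$ of abstract policies is *separating* if each stage has a family $\mathcal B_t$ of measurable sets, containing $\emptyset$, such that:

1. the only finite signed measure on $\mathcal Z_t$ that vanishes on $\mathcal B_t$ is zero;
2. for all $B\in\mathcal B_t$ and $a>a'$, $\Pi_t$ contains the rule "$a$ on $B$, $a'$ elsewhere."

The abstraction is *decision-centered* if $\tau^\pi(s;\cdot,\cdot)$ depends only on $\phi(s)$ for every $\pi$ in some separating class.

This is Cao and Zhou's definition with continuation policies that use the abstraction, as they recommend for policy optimization. Separating classes always exist: take $\mathcal B_t$ to be a countable generating algebra. If $\mathcal Z_t\subseteq\mathbb R^k$, open halfspaces with rational coefficients also work, because they determine the Fourier transform on a dense set. Affine threshold policies are therefore enough.

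**Models.** A *model* on $\mathcal Z$ consists of a bounded reward $r(z,a)$ and a bounded signed kernel $P(z,a)$ supported on later stages. Its values solve
$$Q^\pi(z,a)=r(z,a)+\langle P(z,a),V^\pi\rangle,\qquad V^\pi(z)=\sum_a\pi(a\mid z)Q^\pi(z,a).$$
The model is *branching* if $P\ge0$ (Pliska 1976). It is an *abstract MDP* if, in addition, every $P(z,a)$ has mass at most one. Missing mass ends the episode, and transitions may skip stages.

A state is *idle* if its rewards and kernels are zero for all actions, and *active* otherwise. A branching model is *reduced* if its kernel is supported on active states and
$$\max_a r(z,a)=0,\qquad \bigwedge_aP(z,a)=0\qquad\text{for all }z.$$
Here $\bigwedge$ denotes the largest measure lying below all the given ones.

### 3.2. The Core of an Abstraction

A subscript $g$ indicates that the reward has been replaced by $g(z,a)$.

**Theorem 1 (Exact realization).** *Let $\phi$ be decision-centered. There are a reduced model $(r_\circ,P_\circ)$ on $\mathcal Z$, called the core, and a nonnegative kernel $\ell$ such that, for every abstract policy $\pi$ and all $s,a$,*
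$$Q^\pi(s,a)=Q_\circ^\pi(z,a)+V^*(s)+\langle\ell(s),V_\circ^\pi\rangle. \tag{1}$$
*Hence $\tau^\pi(s)=\tau^\pi_\circ(z)$. The idle states of the core are exactly those at which all contrasts vanish. Moreover, for every bounded reward $g$ that vanishes at idle states,*
$$Q_g^\pi(s,a)=Q_{\circ,g}^\pi(z,a)+\langle\ell(s),V_{\circ,g}^\pi\rangle. \tag{2}$$

Equation (1) says that a ground state acts as its abstract state together with a population $\ell(s)$ of pending visits that the current action cannot alter. Equation (2) is a transfer property. An abstraction built for one reward is automatically decision-centered for every reward on its active states, with the same model.

The core is computed backward by
$$
\begin{aligned}
h(s,a)&=\int m(s')\,P(s,a;ds'), & \ell(s)&=\bigwedge_a h(s,a),\\
P_\circ(z,a)&=h(s,a)-\ell(s), & r_\circ(z,a)&=Q^*(s,a)-V^*(s),\\
m(s)&=\ell(s)+\mathbb 1\{z\text{ active}\}\,\delta_z,
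\end{aligned}\tag{3}
$$
with $h=0$ at stage $T$. The use of $Q^*$ is only a normalization. By (2) and potential shaping, the advantage of any abstract policy can replace $r_\circ$ without changing the contrasts.

**Corollary 1 (An exact abstract MDP).** *An abstraction is decision-centered if and only if there are an abstract MDP, with contrasts $\bar\tau$, and a function $w:\mathcal Z\to[1,T]$ such that*
$$\tau^\pi(s;a,a')=w(z)\,\bar\tau^\pi(z;a,a')\quad\text{for all abstract }\pi\text{ and all }s,a,a'. \tag{4}$$

We call $w$ the *units*. They do not depend on the policy and do not affect the ranking of actions. Their range is essentially optimal.

**Proposition 1 (Units are necessary).** *For every $T\ge2$, some finite decision-centered abstraction forces $\max w/\min w\ge T-1$ for every abstract MDP and every positive $w$ satisfying (4).*

### 3.3. Characterizing the Information Needed for Decisions

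**Theorem 2 (The core is canonical).** *Let $\phi$ be decision-centered.*

*(i) Uniqueness. The core is the only reduced model with the given contrasts. Thus two ground MDPs with decision-centered abstractions onto $\mathcal Z$ have the same contrasts if and only if they have the same core.*

*(ii) Minimality. Consider any branching model on $\mathcal Z$ with the same contrasts. From every state and under every policy, its expected number of visits to any set of the core's active states is at least that of the core.*

*(iii) Structure. Fix a stage $t$, actions $a,a'$ and an abstract policy $b$. Let $\mathcal G$ be a linear space of functions on $\mathcal Z_t$, closed in the topology of pointwise convergence. The following are equivalent.*

- *(a) $\tau^\pi(\cdot;a,a')\in\mathcal G$ for every $\pi$ in a separating class.*
- *(b) The same holds for every abstract $\pi$.*
- *(c) $\mathcal G$ contains $r_\circ(\cdot,a)-r_\circ(\cdot,a')$ and $P_\circ(\cdot,a;B)-P_\circ(\cdot,a';B)$ for every measurable $B$.*
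- *(d) $\mathcal G$ contains $\tau^b(\cdot;a,a')$ and, for every $j>t$ and measurable set $B\subseteq\mathcal Z_j$ of active states, the effect*
$$z\mapsto\mathbb P^b(Z_j\in B\mid s_z,a)-\mathbb P^b(Z_j\in B\mid s_z,a').$$

Part (iii) determines the coordinate support studied by Cao and Zhou. Suppose decision-centered coordinates have been chosen after stage $t$, and let $\phi$ be the identity up to stage $t$. Take $\mathcal G$ to be the functions that are constant in one coordinate. Then *that coordinate is decision-relevant exactly when it modifies the effect of the action, under the single policy $b$, on the return or on a later active abstract state*. No graph, additivity or faithfulness is needed.

Taking $\mathcal G$ to be the affine functions gives another consequence. If contrasts are affine for threshold policies, then they are affine for all abstract policies.

For a finite MDP, call $(\phi,c,\bar M)$ a *reduction* if $\bar M$ is an abstract MDP, $c:\mathcal S\to(0,\infty)$, and $\tau^\pi(s)=c(s)\bar\tau^\pi(\phi(s))$ for all abstract $\pi$. This also allows merging states whose contrasts are merely proportional.

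**Corollary 2 (The smallest decision-equivalent MDP).** *Every finite MDP has a reduction whose partition is refined by that of every other reduction. It can be computed in $O(|\mathcal S|^3|\mathcal A|)$ arithmetic operations.*

## 4. Estimation: Approximate Abstractions and Finite Samples

Call $\phi$ *$\varepsilon$-decision-centered* if $|\tau^\pi(s;a,a')-\tau^\pi(\tilde s;a,a')|\le\varepsilon$ for all abstract $\pi$, all actions, and all $s,\tilde s$ with $\phi(s)=\phi(\tilde s)$. The error of an abstract MDP with units $w>0$ is
$$\operatorname{err}^\pi(s)=\max_{a,a'}\big|\tau^\pi(s;a,a')-w(z)\bar\tau^\pi(z;a,a')\big|.$$
Recursion (3) is discontinuous, since an arbitrarily small perturbation can activate an idle state. A different construction is stable.

**Theorem 3 (Robust realization).** *Let $\phi$ be $\varepsilon$-decision-centered, with $\varepsilon>0$. In each case below, one abstract MDP with units $w\ge1$ satisfies the bound for all abstract $\pi$ simultaneously. The implied constants are absolute.*

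*(a) Linear contrasts. Suppose that, at each stage, all $\tau^\pi$ lie within uniform distance $\varepsilon$ of one $d$-dimensional space of bounded functions of $(z,a,a')$, with $d\ge1$. Then*
$$\sup_s\operatorname{err}^\pi(s)=O(d^2T^3\varepsilon).$$

*(b) Nonparametric contrasts. Suppose there are probability measures $\mu_t$ such that, under every policy, the law of $Z_t$ is at most $C\mu_t$. Then, for every $t$ and with $S_t$ generated by any policy,*
$$\mathbb E\operatorname{err}^\pi(S_t)=O(CT^{5/2}\sqrt\varepsilon).$$

*(c) Finite abstractions. If $|\mathcal Z|=D$, then $w\le2T$ and*
$$\sup_s\operatorname{err}^\pi(s)=O(D^2T^3\varepsilon).$$

The condition in (b) follows from Cao and Zhou's concentrability assumption. Parts (a) and (b) do not depend on the number of abstract states, but they give no polynomial bound on the units. For uniform error, that loss is unavoidable.

**Proposition 2 (Small units are not dimension-free).** *Let $T=B^3$ with $B$ a sufficiently large integer. Some finite abstraction satisfies the hypotheses of Theorem 3(a) with $d=1$ and $\varepsilon=64Te^{-B^2/128}$, yet every abstract MDP with uniform error at most $B^{-4B}$ has $\max w/\min w\ge2^{B-1}/T$.*

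The model can also be learned from sample means, without fitting anything on the full state.

**Corollary 3 (Learning the model).** *Let $\phi$ be decision-centered with $|\mathcal Z|=D$ and a known, possibly empty, set of idle states. We observe $n$ independent trajectories from a known abstract policy $b$ that visits each pair $(z,a)$ with $z$ active with probability at least $p_0$. Suppose*
$$\xi:=\sqrt{\frac{8\log(3D^2|\mathcal A|/\delta)}{np_0}}\le\frac1{16D^2T^2}.$$
*From the records $(Z_t,A_t,R_t)$ one can compute, in polynomially many operations, an abstract MDP that with probability at least $1-\delta$ has $1\le w\le2T$ and $\sup_{\pi,s}\operatorname{err}^\pi(s)\le8DT^2\xi$.*

## 5. Policy optimization

**Proposition 3 (Planning in the abstract model).**

*(i) Let $\hat\pi$ be obtained by backward induction in an abstract MDP. Its regret in the ground MDP is at most $\sum_t\mathbb E^{\pi^*}\operatorname{err}^{\hat\pi}(S_t)$, where $\pi^*$ is ground-optimal. In particular, planning in the model of Corollary 1 is optimal.*

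*(ii) Let $\phi$ be finite and decision-centered. The visit probabilities $x(z,a)$ at active states that history-dependent ground policies can achieve are exactly the nonnegative solutions of*
$$\sum_ax(y,a)=\mathbb E\,m(S_1;y)+\sum_{z,a}x(z,a)P_\circ(z,a;y),\qquad y\text{ active}.$$
*Each solution is achieved by an abstract policy, and the expected return is $\mathbb EV^*(S_1)+\sum_{z,a}x(z,a)r_\circ(z,a)$.*

Thus problems with expected-cost constraints on active states reduce to a linear program in at most $D|\mathcal A|$ variables, with no loss against policies that see the full history.

**Conclusions and limitations.** Preserving action comparisons for one reward already forces an exact abstract model, and the core is its unique normal form. Our results are for finite horizons and finitely many actions. The exponents in Section 4 are not claimed to be optimal, and we do not know whether the dependence on $d$ or $C$ is necessary. Corollary 3 takes the abstraction as given and requires the logging policy to use only that abstraction.

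# Supplementary Materials

We write $x=y\pm e$ for $|x-y|\le e$, and $\|\nu\|$ for the total mass of $|\nu|$. For a function $F(s,a)$, let $F(s,\pi)=\sum_a\pi(a\mid s)F(s,a)$.

For finite signed measures,
$$(\mu\wedge\nu)(B)=\inf_C\{\mu(B\cap C)+\nu(B\setminus C)\},$$
where $C$ ranges over a countable generating algebra. Hence the infimum of finitely many bounded kernels is a bounded measurable kernel. Also $(\mu+\lambda)\wedge(\nu+\lambda)=\mu\wedge\nu+\lambda$.

We use the performance-difference identity (Kakade and Langford 2002):
$$V^\pi(s)-V^{\pi'}(s)=\mathbb E^\pi_s\sum_j\{Q^{\pi'}(S_j,A_j)-V^{\pi'}(S_j)\}.$$
It follows by telescoping, so it also holds in branching models with expected visit counts in place of probabilities.

## EC.1. Proofs for Decision-Centered Models

The *row* of a state is its list of rewards and kernels over all actions. In a reduced model, the two normalizations imply that a row is determined by its differences across actions. In particular, the row is zero if all those differences are zero.

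**Lemma EC.1 (Separation).** *In a reduced model, let $u\in\mathbb R$ and let $\nu$ be a finite signed measure on active states. If $u+\langle\nu,V^\pi\rangle=0$ for all $\pi$ in a separating class, then $u=0$ and $\nu=0$.*

*Proof.* We use backward induction on $t$, for measures supported on stages $t,\dots,T$. The case $t=T+1$ is trivial.

Fix $\pi$ in the class, $a>a'$ and $B\in\mathcal B_t$. Replace the stage-$t$ rule first by "$a$ on $B$, $a'$ elsewhere" and then by the constant $a'$. Values at later stages are unchanged. Subtracting the two identities gives
$$\int_B\tau^\pi(z;a,a')\,\nu(dz)=0.$$
Since $\mathcal B_t$ determines signed measures, $\tau^\pi(\cdot;a,a')=0$ holds $|\nu|$-almost everywhere on $\mathcal Z_t$. The class is countable, so for $|\nu|$-almost every $z\in\mathcal Z_t$,
$$r(z,a)-r(z,a')+\langle P(z,a)-P(z,a'),V^\pi\rangle=0$$
for all $\pi$ in the class and all $a,a'$.

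By the induction hypothesis, all action differences in the row of such a $z$ vanish, so $z$ is idle. As $\nu$ is supported on active states, $|\nu|(\mathcal Z_t)=0$. The induction hypothesis now applies to $(u,\nu)$. ∎

**Proof of Theorem 1.** The argument uses only that the ground rewards are bounded and that the ground kernel is nonnegative, bounded and supported on later stages. It therefore applies to any branching ground model.

We show by backward induction that (3) defines a reduced model satisfying (1) and (2). Suppose this holds after stage $t$. Core values vanish at idle states. Averaging (1) and (2) over actions therefore gives, at later stages,
$$V^\pi(s')=V^*(s')+\langle m(s'),V_\circ^\pi\rangle,\qquad V_g^\pi(s')=\langle m(s'),V_{\circ,g}^\pi\rangle.$$
For $s\in\mathcal S_t$, the measure $h(s,a)$ is nonnegative and supported on later active states. The Bellman equations give
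$$Q^\pi(s,a)=Q^*(s,a)+\langle h(s,a),V_\circ^\pi\rangle,\qquad Q_g^\pi(s,a)=g(z,a)+\langle h(s,a),V_{\circ,g}^\pi\rangle. \tag{5}$$

Suppose $\phi(s)=\phi(\tilde s)$. The contrasts at these states agree on a separating class. By (5) and Lemma EC.1, both $Q^*(s,a)-Q^*(s,a')$ and $h(s,a)-h(s,a')$ are unchanged when $s$ is replaced by $\tilde s$. Now
$$r_\circ(z,a)=\min_{a'}\{Q^*(s,a)-Q^*(s,a')\},\qquad P_\circ(z,a)=-\bigwedge_{a'}\{h(s,a')-h(s,a)\}$$
depend only on these differences. They are thus well defined, and evaluating them at $s_z$ shows that they are measurable. By (3), the new rows satisfy the conditions for a reduced model. Substituting $Q^*=V^*+r_\circ$ and $h=\ell+P_\circ$ into (5) yields (1) and (2).

Contrasts vanish at idle states. Conversely, if all contrasts vanish at $z$, then Lemma EC.1 shows that its row is zero. ∎

**Proof of Corollary 1.** For any branching model $(r,P)$, define backward
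$$w(z)=1+\max_a\langle P(z,a),w\rangle,\qquad \bar r(z,a)=\frac{r(z,a)}{w(z)},\qquad \bar P(z,a;dy)=\frac{w(y)P(z,a;dy)}{w(z)}. \tag{6}$$
Each $\bar P(z,a)$ has mass at most $1-1/w(z)$, and $\bar Q^\pi=Q^\pi/w$ by induction.

Apply this to the core. At idle states $w=1$. At active states $w=V^\pi_{\circ,g}$, where $g$ is the indicator of the active set and $\pi$ attains the maxima in (6). By (2) and $\ell\ge0$, we get $w(z)\le V_g^\pi(s_z)\le T$. The converse is immediate from (4). ∎

**Proof of Proposition 1.** The actions are $\pm1$. The first-stage states are vectors $\sigma=(\sigma_2,\dots,\sigma_T)$ of signs, and are not merged. Action $a$ there pays nothing and leads to $a\sigma$. At stage $j\ge2$ the state is a list $(u_j,\dots,u_T)$, the reward is $\mathbb 1\{a=1\}$, and the next state drops $u_j$. The abstraction keeps only $u_j$, giving two abstract states $x_j^\pm$.

Write $p(x)=\pi(1\mid x)$. The contrasts of action $1$ against action $-1$ are
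$$\tau^\pi(x_j^\pm)=1,\qquad \tau^\pi(\sigma)=\sum_j\sigma_j\{p(x_j^+)-p(x_j^-)\},$$
so the abstraction is decision-centered.

Suppose (4) holds. Let $K$ be the abstract transition matrix of action $-1$ on stages $2,\dots,T$. Since $\bar\tau^\pi=1/w$ there, $\bar V^\pi$ equals $(I-K)^{-1}(p/w)$ plus a vector independent of $p$. Matching coefficients of $p$ at stage 1 gives
$$w(\sigma)\{\bar P(\sigma,1)-\bar P(\sigma,-1)\}=v_\sigma(I-K),\qquad v_\sigma(x_j^\pm)=\pm\sigma_jw(x_j^\pm).$$
The $x_j^\pm$ entry of $v_\sigma K$ depends only on $\sigma_2,\dots,\sigma_{j-1}$. For uniform $\sigma$, that entry of $v_\sigma(I-K)$ therefore has mean absolute value at least $w(x_j^\pm)$. The left side has norm at most $2\max w$. Summing over entries gives $2\max w\ge2(T-1)\min w$. ∎

**Proof of Theorem 2.** (i) Suppose two reduced models have equal contrasts and agree after stage $t$. Their later values and active sets then agree. By Lemma EC.1, their stage-$t$ rows have the same action differences, so the rows are equal. Backward induction proves uniqueness.

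(ii) Apply Theorem 1 to the other model with the identity abstraction. By (i), it has the same core. Now use (2) with $g=\mathbb 1_B$ for a set $B$ of active states, and $\ell\ge0$.

(iii) By the Hahn–Banach theorem, $\mathcal G$ is an intersection of kernels of functionals $\Lambda f=\sum_{i=1}^k\lambda_if(z_i)$. Fix one such functional and put
$$u=\sum_i\lambda_i\{r_\circ(z_i,a)-r_\circ(z_i,a')\},\qquad \nu=\sum_i\lambda_i\{P_\circ(z_i,a)-P_\circ(z_i,a')\}.$$
Then $\Lambda\tau^\pi=u+\langle\nu,V^\pi_\circ\rangle$. By (2), $\Lambda$ maps the effect in (d) to $\langle\nu,V^b_{\circ,\mathbb 1_B}\rangle$.

Statement (c) says that $(u,\nu)=0$ for every such $\Lambda$. It thus implies (b) and (d). Clearly (b) implies (a), and (a) implies (c) by Lemma EC.1.

Finally, assume (d). If $\nu\ne0$, let $j$ be the earliest stage with $|\nu|(\mathcal Z_j)>0$. For active $B\subseteq\mathcal Z_j$ we have $\nu(B)=\langle\nu,V^b_{\circ,\mathbb 1_B}\rangle=0$, a contradiction. So $\nu=0$ and $u=\Lambda\tau^b=0$. ∎

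**Proof of Corollary 2.** For $c>0$, the branching model with reward $r(s,a)/c(s)$ and kernel $P(s,a;s')c(s')/c(s)$ has contrasts $\tau^\pi/c$. We choose $\phi$ and $c$ backward so that $\phi$ is decision-centered for this model.

At stage $t$, provisionally take $c=1$ and merge no states. Compute the core row $R(s)$ of each state by (3). For $\lambda>0$, Lemma EC.1 gives
$$R(s)=\lambda R(\tilde s)\iff\tau^\pi(s)=\lambda\tau^\pi(\tilde s)\text{ for all abstract continuations }\pi.$$
Merge states whose rows are positively proportional. Let $c(s)$ be the $\ell_1$ norm of $R(s)$, or $1$ if the row is zero, and divide $R(s)$ and $\ell(s)$ by it. Then $\tau^\pi/c$ is constant on each class. Once all stages are treated, Theorem 1 and (6) give a reduction with scale $c(s)w(\phi(s))$. The work is $O(|\mathcal S|^2)$ per state-action pair.

Suppose the partition of another reduction refines ours after stage $t$. Its abstract continuations include ours. Any two states that it merges at stage $t$ therefore have proportional contrasts under our continuations, and we merge them too. Backward induction completes the proof. ∎

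## EC.2. Proofs for Estimation

Fix an abstract reference policy $b$. For $s\in\mathcal S_t$, define
$$N(s,a;\cdot)=\sum_{j>t}\mathbb P^b(Z_j\in\cdot\mid s,a),$$
$$\kappa(s,a)=N(s,a)-N(s,b),\qquad \operatorname{adv}(s,a)=Q^b(s,a)-V^b(s).$$

For measurable $X\subseteq\mathcal Z$, a *centered model on $X$* is a signed model $(\tilde r,\tilde P)$ whose rows vanish outside $X$, whose kernel is supported on $X$, and for which $\tilde r(z,b)=0$ and $\tilde P(z,b)=0$. Since $\tilde Q^\pi(z,b)=0$,
$$|\tilde V^\pi(z)|\le\max_{a,a'}\tilde\tau^\pi(z;a,a'). \tag{7}$$
For $\phi(s)\in X$, put $\nu_{s,a}=\kappa(s,a)|_X-\tilde P(z,a)$. Let $\Pi_X$ be the abstract policies that equal $b$ outside $X$.

The first lemma is a stability bound for the fully unrolled recursion of Robins (2004) and Cao and Zhou (2024).

**Lemma EC.2 (Error propagation).** *Let $\pi\in\Pi_X$. Suppose that, whenever $\phi(s)\in X$,*
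$$|\operatorname{adv}(s,a)-\tilde r(z,a)|+\langle|\nu_{s,a}|,|\tilde V^\pi|\rangle\le\beta\quad\text{for all }a.$$
*Then $|\tau^\pi(s;a,a')-\tilde\tau^\pi(z;a,a')|\le2T\beta$ for those states.*

*Proof.* Let $F(s,a)=Q^b(s,a)+\langle N(s,a),\tilde V^\pi\rangle$. The hypothesis gives
$$F(s,a)-F(s,b)=\tilde Q^\pi(z,a)\pm\beta\qquad\text{for }z\in X. \tag{8}$$
Outside $X$ we have $\pi=b$ and $\tilde V^\pi=0$. Hence $F(s,\pi)=F(s,b)+\tilde V^\pi(z)\pm\beta$ at every state. Conditioning on the next state $S'$,
$$F(s,a)=r(s,a)+\mathbb E\big[F(S',b)+\tilde V^\pi(\phi(S'))\big]=r(s,a)+\mathbb EF(S',\pi)\pm\beta.$$
Since $F=Q^\pi$ at stage $T$, we obtain $|F-Q^\pi|\le(T-1)\beta$. Take differences across actions and use (8). ∎

**Lemma EC.3 (From signed models to MDPs).** *The contrasts of a centered model equal $w\bar\tau^\pi$ for some abstract MDP and some $w\ge1$. If $|\mathcal Z|=D$ and $\|\nu_{s,a}\|\le1/(16DT^2)$ whenever $\phi(s)\in X$, then one can take $w\le2T$.*

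*Proof.* Define backward
$$\tilde h(z,a)=\int\tilde m(y)\tilde P(z,a;dy),\qquad \tilde\ell(z)=\bigwedge_a\tilde h(z,a),\qquad \tilde m(z)=\delta_z+\tilde\ell(z).$$
Let $\hat P=\tilde h-\tilde\ell\ge0$, and keep the reward $\tilde r$. Backward induction gives
$$\tilde V^\pi(z)=\langle\tilde m(z),\hat V^\pi\rangle,\qquad \tilde Q^\pi(z,a)=\hat Q^\pi(z,a)+\langle\tilde\ell(z),\hat V^\pi\rangle.$$
The contrasts are therefore unchanged. Applying (6) proves the first claim.

For the second, put $\eta=1/(16DT^2)$ and fix $x\in X$. Use the ground reward $\mathbb 1\{\phi(s)=x\}$, whose advantage under $b$ is $\kappa(s,a;x)$, and the model reward $\tilde P(z,a;x)$. Let $\pi_x\in\Pi_X$ choose on $X$, backward in time, an action minimizing the model's $Q$-function for this reward. That $Q$-function is $\tilde h(z,a;x)$. So the model's advantage under $\pi_x$ is $\hat P(z,a;x)$.

The true contrasts for this reward lie in $[-1,1]$. By (7) and Lemma EC.2, their largest error $e$ on $X$ satisfies $e\le2T\{\eta+\eta(1+e)\}$. Thus $e\le8T\eta=1/(2DT)$.

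Choose $\pi\in\Pi_X$ attaining the maxima in (6) for $\hat P$. Start the ground MDP at $s_z$ with $z\in X$, and let $p(y)$ be the probability of visiting $y$ under $\pi$. The performance-difference identity against $\pi_x$ gives
$$p(x)\ge\mathbb 1\{x=z\}+\sum_{y\in X}p(y)\hat P(y,\pi;x)-\frac1{2D}.$$
Multiply by $w(x)$ and sum over $x\in X$. Since $\langle\hat P(y,\pi),w\rangle=w(y)-1$,
$$w(z)\le\sum_{y\in X}p(y)+\tfrac12\max w\le T+\tfrac12\max w.$$
Outside $X$ we have $w=1$. Hence $\max w\le2T$. ∎

Write $\rho^\pi(z)=\max_{a,a'}\tau^\pi(s_z;a,a')\in[0,T]$.

**Lemma EC.4 (Contrasts control visits).** *Let $\phi$ be $\varepsilon$-decision-centered. For every abstract $\pi$, state $s\in\mathcal S_t$, action $a$ and stage $j>t$,*
$$\int_{\mathcal Z_j}\rho^\pi\,d\big|\kappa(s,a)-\kappa(s_z,a)\big|\le6\varepsilon.$$

*Proof.* Let $\chi:\mathcal Z_j\to\{\pm1\}$ be the sign of $\kappa(s,a)-\kappa(s_z,a)$. Let $\pi'$ and $\pi''$ follow $b$ before stage $j$ and $\pi$ after it. At $x\in\mathcal Z_j$ with $\chi(x)=1$, they play a best and a worst action for $Q^\pi(s_x,\cdot)$, respectively. Where $\chi(x)=-1$, their roles are reversed.

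For every action $c$,
$$Q^{\pi'}(s,c)-Q^{\pi''}(s,c)=\int_{\mathcal Z_j}\chi\rho^\pi\,dN(s,c)\pm\varepsilon.$$
Centering under $b$ gives
$$\sum_cb(c\mid z)\{\tau^{\pi'}(s;a,c)-\tau^{\pi''}(s;a,c)\}=\int_{\mathcal Z_j}\chi\rho^\pi\,d\kappa(s,a)\pm2\varepsilon.$$
The same holds at $s_z$, and the two left sides differ by at most $2\varepsilon$. Subtracting proves the claim. ∎

**Proof of Theorem 3.**

*Step 1: A model on a given set.* Suppose $X$ is a union of $M$ sets of the form $\{z\in\mathcal Z_j:\rho^\pi(z)>\alpha\}$, where $j$ and $\pi$ may vary. For $z\in X$, set
$$\tilde r(z,a)=\operatorname{adv}(s_z,a),\qquad \tilde P(z,a)=\kappa(s_z,a)|_X.$$
Lemma EC.4 gives $\|\nu_{s,a}\|\le\eta:=6M\varepsilon/\alpha$. Assume $\eta\le1/(4T)$.

Fix $\pi\in\Pi_X$, and let $e<\infty$ be its largest contrast error on $\phi^{-1}(X)$. By (7), $|\tilde V^\pi|\le\rho^\pi+e$ on $X$. Lemmas EC.2 and EC.4, the latter applied to this same $\pi$, give
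$$e\le2T(\varepsilon+6T\varepsilon+\eta e),\qquad\text{so}\qquad e\le28T^2\varepsilon.$$
Convert the centered model into an abstract MDP by Lemma EC.3.

*Step 2: Arbitrary abstract policies.* Let $\pi_X$ follow $\pi$ on $X$ and $b$ elsewhere. The model has the same contrasts under $\pi$ and $\pi_X$, and zero contrasts outside $X$. Put $u=(\rho^\pi+\varepsilon)\mathbb 1_{X^c}$. The performance-difference identity gives
$$|Q^\pi(s,a)-Q^{\pi_X}(s,a)|\le\mathbb E^{\pi_X}\Big[\sum_{j>t}u(Z_j)\,\Big|\,s,a\Big].$$
Consequently, for every $s\in\mathcal S_t$,
$$\operatorname{err}^\pi(s)\le28T^2\varepsilon+u(z)+2\max_a\mathbb E^{\pi_X}\Big[\sum_{j>t}u(Z_j)\,\Big|\,s,a\Big]. \tag{9}$$

*Step 3: Choosing $X$.*

(a) At each stage, choose an approximant $f^\pi$ in the given space for every $\tau^\pi$. These form a bounded set. Select from it a basis $f^{\pi_1},f^{\pi_2},\dots$ of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every $f^\pi$ has coefficients in $[-2,2]$ in this basis (Awerbuch and Kleinberg 2008).

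Let $X$ be the union, over stages and basis policies, of the sets $\{\rho^{\pi_i}>\alpha\}$, with $\alpha=24dT^2\varepsilon$. Then $M\le dT$, so $\eta\le1/(4T)$. Outside $X$ we have $\rho^\pi\le2d(\alpha+\varepsilon)+\varepsilon$. Now (9) gives the bound.

(b) Take $\alpha=(24T^3\varepsilon)^{1/2}$ and start from $X=\emptyset$. While some $j$ and $\pi$ satisfy
$$\mu_j(\{\rho^\pi>\alpha\}\setminus X)>\alpha/T,$$
add $\{z\in\mathcal Z_j:\rho^\pi(z)>\alpha\}$ to $X$. This stops after $M\le T^2/\alpha$ additions, so $\eta\le1/(4T)$. At termination, $\langle\mu_j,u\rangle\le2\alpha+\varepsilon$ for all $j$ and $\pi$.

Consider following any policy before stage $t$, taking the maximizing action in (9), and then following $\pi_X$. This is itself a policy, so the coverage assumption applies. The expectation of (9) is at most $28T^2\varepsilon+2CT(2\alpha+\varepsilon)$. This is $O(CT^{5/2}\sqrt\varepsilon)$ when $\varepsilon\le T$. When $\varepsilon>T$, the zero model suffices.

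(c) Take $\alpha=96D^2T^2\varepsilon$ and $X=\{z:\sup_\pi\rho^\pi(z)>\alpha\}$. One policy per state suffices, so $M\le D$ and $\eta\le1/(16DT^2)$. Lemma EC.3 gives $w\le2T$, and (9) applies with $u\le\alpha+\varepsilon$. ∎

**Proof of Proposition 2.**

*Step 1: Construction.* There are $B$ epochs of $k=B^2$ stages, and the actions are $\pm1$. Each epoch has a label $x\in\{\pm1\}^k$, which serves as the abstract state throughout the epoch. The ground state also records the actions taken so far in the epoch. After actions $\mathbf a=(a_1,\dots,a_k)$, the next label $x'$ has density
$$1+\operatorname{clip}_{[-1,1]}(8\,\mathbf a\cdot x'/k)$$
with respect to the uniform law. This integrates to one by symmetry. The reward is $\mathbb 1\{a=1\}$ in the last epoch and zero earlier.

By Hoeffding's inequality, clipping changes the density by at most $\delta_0=16e^{-k/128}$ in $L_1$. Under an abstract policy, later actions in an epoch do not depend on earlier ones. Thus, at position $j$ of any epoch but the last,
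$$\tau^\pi(s;1,-1)=\frac{16}k\,\mathbb E_{\rm unif}[x'_jV^\pi(x')]\pm2T\delta_0.$$
In the last epoch the contrast is $1$. The hypotheses of Theorem 3(a) therefore hold with $d=1$ and $\varepsilon=4T\delta_0$.

Let $\pi^0$ play $x_j$ at position $j$, and let $c_{i,j}$ be the leading term above in epoch $i$, with $c_{B,j}=1$. Flipping $x'_j$ flips only the $j$th action of the next epoch. Hence $c_{i,j}=(8/k)(c_{i+1,j}\pm2T\delta_0)$. For large $B$, it follows that everywhere
$$\tau^{\pi^0}(\cdot;1,-1)\ge(8/k)^B-4T\delta_0\ge2k^{-B}.$$

*Step 2: Identifying visit effects.* Take an abstract MDP with error at most $\zeta=k^{-2B}=B^{-4B}$. Undoing its units gives a branching model with contrasts $\hat\tau=w\bar\tau$. The total expected number of visits in this model is at most $T\max w/\min w$. Let $b$ be uniform, and define $\hat\kappa$ in this model as $\kappa$ was defined in the ground MDP.

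As in Lemma EC.4, let $\chi$ be the sign of $\hat\kappa(z,a)-\kappa(s,a)$ at a later stage. Compare the policies that play $\chi$ and $-\chi$ at that stage, with $b$ before and $\pi^0$ after. The difference of their centered $Q$-values is $\int\chi\hat\tau^{\pi^0}d\hat\kappa$ in the model and $\int\chi\hat\tau^{\pi^0}d\kappa\pm2\zeta$ in the ground MDP. These differences agree within $2\zeta$. Since $\hat\tau^{\pi^0}\ge k^{-B}$, the norm of $\hat\kappa-\kappa$ on each stage is at most $4k^{-B}$.

Let $E_i$ be the abstract states of epoch $i$, and put $\theta=k(4k^{-B}+\delta_0)$, which tends to zero. For $y$ at position $j$ of epoch $i<B$, we have shown:

- $\hat\kappa(y,a)$ has norm at most $\theta$ on $E_i$;
- on $E_{i+1}$, it is within norm $\theta$ of the measure $x\mapsto(8/k)\,a\,x_j2^{-k}$.

Also $\hat\kappa(y,-1)=-\hat\kappa(y,1)$.

*Step 3: Nonnegativity forces growth.* Fix an initial state. Let $v(y)$ be the model's expected visits under $b$, and put $U_i=\sum_{y\in E_i}v(y)$. For $x\in E_{i+1}$, let $\pi_x$ play $-x_j$ at position $j$ of epoch $i$, and $b$ elsewhere. By the performance-difference identity, its expected visits $v_x$ satisfy
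$$v_x(y')=v(y')+\sum_{y\in E_i}v_x(y)\,\hat\kappa(y,\pi_x(y);y').$$
Let $K=|\hat\kappa(\cdot,1;\cdot)|$ on $E_i\times E_i$. On $E_i$ we then have $|v_x-v|\le v\sum_{l\ge1}K^l$. This bound does not depend on $x$ and has mass at most $U_i\theta/(1-\theta)$.

Take $y'=x$, use $v_x(x)\ge0$, and sum over $x\in E_{i+1}$. For large $B$,
$$U_{i+1}\ge(8-\theta)U_i-(8+\theta)\frac{\theta}{1-\theta}U_i\ge2U_i.$$
Since $U_1\ge1$, we conclude that $T\max w/\min w\ge2^{B-1}$. ∎

**Proof of Corollary 3.** Let $X$ be the active set. For each $z\in X$ and action $a$, use the trajectories passing through $(z,a)$ to average the remaining return and the indicators of later active states. Subtract their $b$-averages over actions to obtain a centered model $(\tilde r,\tilde P)$.

Because $b$ is abstract, the law of $S_t$ given $(Z_t,A_t)$ does not depend on $A_t$. By Theorem 1, $\operatorname{adv}$ and $\kappa|_X$ depend on the state only through $z$. They are therefore the centered population means.

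A Chernoff bound gives at least $np_0/2$ observations for a pair, except with probability $e^{-np_0/8}$. Scale returns by $1/T$. Given that many observations, Hoeffding's inequality puts each of the at most $D$ means for that pair within $\xi/2$ of its target, except with probability $2e^{-np_0\xi^2/4}$. By a union bound, with probability at least $1-\delta$,
$$|\tilde r-\operatorname{adv}|\le T\xi,\qquad \|\nu_{s,a}\|\le D\xi\le\frac1{16DT^2}.$$
By (7) and Lemma EC.2, the contrast error of any $\pi\in\Pi_X$ satisfies $e\le2T\{T\xi+D\xi(T+e)\}$. Hence $e\le8DT^2\xi$. At idle states both sets of contrasts are zero, and the actions there affect no values. The bound thus holds for all abstract policies and all states. Lemma EC.3 completes the proof. ∎

## EC.3. Proofs for Policy Optimization

**Proof of Proposition 3.** (i) Since $\hat\pi$ is greedy in the abstract MDP and $w>0$,
$$Q^{\hat\pi}(s,a)-V^{\hat\pi}(s)\le\operatorname{err}^{\hat\pi}(s).$$
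Apply the performance-difference identity.

(ii) Set $m(S_{T+1})=0$. Under any policy, (3) gives
$$\mathbb E[m(S_{t+1})-m(S_t)]=\mathbb E\big[P_\circ(Z_t,A_t)-\mathbb 1\{Z_t\text{ active}\}\delta_{Z_t}\big].$$
Summing over $t$ yields the flow equations. The return formula is the performance-difference identity against an optimal policy.

Conversely, take a nonnegative solution $x$. Let $\pi(a\mid z)$ be proportional to $x(z,a)$, and arbitrary where $z$ is idle or $\sum_ax(z,a)=0$. The visit probabilities of $\pi$ solve the same equations with the same action proportions. Forward induction on the stage shows that they equal $x$. ∎
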